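# UNDECIDABILITY OF STRICT LINEAR DIFFERENTIAL INEQUALITIES ON THE UNIT INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constant matrices $A$ and $B$, the system $Ax'+Bx\le y$ defines a convex process $T$ from $C^1([0,1],\mathbf R^n)$ into $C([0,1],\mathbf R^m)$. Robinson's stability theorem applies when $T$ is onto, which here means that $Ax'+Bx<0$ has a solution on $[0,1]$. We prove that no algorithm decides this for integer matrices. More precisely, let $B$ depend affinely on finitely many real parameters, with rational coefficients and with no restriction on the size of the matrices. The sets of parameters for which $T$ is onto are then exactly the effectively open sets. Among the integer systems for which $T$ is onto, the norm of $T^{-1}$ has no computable bound in terms of the data.

## 1. Introduction

Robinson [12] carried the open mapping theorem and the perturbation lemma for linear operators over to convex processes, and applied them to inequalities in Banach spaces. Let $f\colon X\to Y$ be a bounded linear operator between Banach spaces, let $K\subset Y$ be a closed convex cone, and put $Tx:=f(x)+K$. By Theorems 2 and 7 of [12], if $T$ is onto then

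$$\|T^{-1}\|=\sup_{\|y\|\le1}\ \inf\{\|x\|\mid f(x)\in y-K\}\tag{1}$$

is finite, and surjectivity survives every linear perturbation $\delta f$ with $\|\delta f\|\,\|T^{-1}\|<1$. That paper ends by asking for efficient ways of evaluating (1), in infinite as well as in finite dimension.

Can the hypothesis of this theorem be tested? Can the constant be bounded in advance? Does the set of perturbations that preserve surjectivity have any structure beyond being open? We study these questions for a very simple infinite-dimensional family:

$$X=C^1([0,1],\mathbf R^n),\qquad Y=C([0,1],\mathbf R^m),\qquad K=\{y\mid y\ge0\},\qquad f(x)=Ax'+Bx.\tag{2}$$

The coefficients are constant, the interval is compact, and no boundary conditions are imposed. For the corresponding equations, surjectivity depends only on the rank of $A$.

We shall prove that for (2), with integer data, surjectivity is undecidable, and that (1) has no computable bound on the surjective instances. Both statements hold within a single one-parameter family. They follow from a complete description of the perturbation sets (Theorem 4). A set $U\subset\mathbf R^r$ is the set on which some rational family

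$$f_\lambda(x):=Ax'+(B_0+\lambda_1B_1+\dots+\lambda_rB_r)x\tag{3}$$

gives a surjective process if and only if $U$ is effectively open. Thus, apart from effectivity, the openness proved in [12] is the only restriction on such sets. Our matrices are large, and we make no assertion about systems of small size.

The main step is in §4. There we construct linear differential equations with constant coefficients whose nonzero nonnegative solutions must carry out infinitely many steps of a given recurrence in unit time. Section 2 contains the duality that we need, and §3 prepares a suitable recurrence. Earlier work is compared with ours at the end of §5.

Inequalities between vectors are componentwise. We write $|\cdot|$ for the maximum norm and for the matrix norm it induces, and $\mathbf 1$ for a row or column of ones. The norms in (2) are $\|y\|=\max_t|y(t)|$ and $\|x\|=\max_t\max\{|x(t)|,|x'(t)|\}$. The process belonging to (3) is $T_\lambda$, and $\delta_t$ is the unit mass at $t$. A *ball* is an open Euclidean ball with rational center and rational radius; radius zero is allowed and gives the empty set. A set is *effectively open* if it is the union of a computable sequence of balls.

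## 2. Criteria for surjectivity

The arguments of this section are standard. For the system (2), define

$$\rho:=\sup\{\epsilon\mid f(x)\le-\epsilon\mathbf 1\text{ for some }x\text{ with }\|x\|\le1\}\ \ge 0.$$

For $N\ge1$, let $\rho_N$ be the largest $\epsilon$ for which there are $x_0,\dots,x_N\in[-1,1]^n$ such that

$$v_j:=N(x_{j+1}-x_j)\in[-1,1]^n,\qquad Av_j+Bx_j\le-\epsilon\mathbf 1\qquad(0\le j<N).$$

This is the value of a finite linear program. By a *multiplier* we mean a nonzero vector $u$ of $m$ finite nonnegative measures, supported in $[0,1]$, such that

$$A^{\mathsf T}u'=B^{\mathsf T}u\quad\text{in the sense of distributions on }\mathbf R.\tag{4}$$

**Theorem 1.** *Let $T$ be given by (2).*

(a) *$T$ is onto if and only if $\rho>0$, that is, if and only if $Ax'+Bx<0$ has a solution on $[0,1]$. In that case $\|T^{-1}\|=1/\rho$.*

(b) *$T$ is onto if and only if there is no multiplier.*

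(c) *$|\rho-\rho_N|\le|B|/N$ for every $N$.*

**Proof.** If $f(x)\le-\mathbf 1$, then $f(x)\le y$ for every $y$ with $\|y\|\le1$. Since $-\mathbf 1$ is one such $y$, part (a) follows by homogeneity.

By (a), $T$ fails to be onto exactly when the subspace $f(X)$ misses the interior of $-K$. By the separation and Riesz representation theorems, this happens exactly when some nonzero $u\ge0$ satisfies $\int f(x)\cdot du=0$ for all $x\in X$. Restrictions of test functions on $\mathbf R$ are dense in $X$, so this condition is (4).

For (c), let $x$ be Lipschitzian, with $|x|\le1$, $|x'|\le1$ and $f(x)\le-\epsilon\mathbf 1$ almost everywhere. Put $x_j:=x(j/N)$ and average the last inequality over $[j/N,(j+1)/N]$. We obtain $Av_j+Bx_j\le(-\epsilon+|B|/N)\mathbf 1$, and hence $\rho_N\ge\rho-|B|/N$.

In the other direction, let $x$ be the broken line through an optimal solution of the linear program. On the $j$th closed subinterval,

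$$Av_j+Bx(t)\le(-\rho_N+|B|/N)\mathbf 1.$$

In a small neighborhood of each interior node, replace $x'$ by the linear interpolant of the two adjacent slopes, and integrate from $x_0$. As the neighborhoods shrink, the resulting functions $\tilde x\in X$ satisfy $\|\tilde x\|\le1+o(1)$ and $f(\tilde x)\le(-\rho_N+|B|/N+o(1))\mathbf 1$. Therefore $\rho\ge\rho_N-|B|/N$. ∎

For comparison with what follows, we note three variants of (2) in which surjectivity is easy to decide.

First, if $K=\{0\}$, then $T$ is onto exactly when $A$ has rank $m$. Indeed, if $A$ has a right inverse $A^+$, we can solve $x'=A^+(y-Bx)$. If instead $v^{\mathsf T}A=0$ with $v\ne0$, then $v^{\mathsf T}f(x)$ is always differentiable.

Second, let $X=W^{1,p}$ and $Y=L^p$ with $1\le p<\infty$, and let $K$ be the nonnegative cone. Then $T$ is onto exactly when $Av\le-\mathbf 1$ for some $v\in\mathbf R^n$. Given such a $v$, take $x=gv$, where $g'=|Bv|g+|y|$ and $g(0)=0$. If there is none, Gordan's theorem gives a nonzero vector $w\ge0$ with $w^{\mathsf T}A=0$, and $f(x)\le y$ forces $w^{\mathsf T}y$ to be essentially bounded below.

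Third, if both spaces in (2) are replaced by spaces of periodic functions, then averaging shows that $T$ is onto exactly when $Bv<0$ for some $v$.

## 3. Simulation of a program by a recurrence

We next encode a sequence of balls in a recurrence whose only constraints are linear equations and nonnegativity.

A *scheme* consists of rational matrices $P$ and $R$ of the same size, with $d$ columns, a rational vector $z_0$, and a matrix $G_\lambda$ with $d$ columns whose entries are rational affine functions of $\lambda\in\mathbf R^r$. We require the first rows of $P$ and $R$ to be $\mathbf 1$, and the first entry of $z_0$ to be $1$. A *$\lambda$-path of length $N\le\infty$* is a sequence $(w_k)_{0\le k<N}$ in $\mathbf R^d_+$ such that

$$Pw_0=z_0,\qquad Pw_k=Rw_{k-1}\quad(k\ge1),\qquad G_\lambda w_k=0\quad(k\ge0).\tag{5}$$

In particular $\mathbf 1w_k=1$. Put $h_k:=2^{-k-1}$. We call the scheme *timed* if there are rational rows $\eta,\zeta\in[0,1]^d$ such that along every path, finite or infinite,

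$$\eta w_k=h_k,\qquad \zeta w_k=h_k^2.\tag{6}$$

**Theorem 2.** *For every computable sequence of balls $D_1,D_2,\dots$ in $\mathbf R^r$ there is a timed scheme with the following properties.*

(a) *An infinite $\lambda$-path exists if and only if $\lambda\notin\bigcup_jD_j$.*

(b) *If $\lambda\notin D_1\cup\dots\cup D_N$, there is a $\lambda$-path of length $N$.*

**Proof.** For $o=(o_2,o_1,o_0)\in\mathbf R\times\mathbf R^r\times\mathbf R$, write

$$Q_o(\lambda):=o_2\,\lambda\cdot\lambda+o_1\cdot\lambda+o_0.$$

There is a computable sequence of integer vectors $o^{(j)}$ with $D_j=\{\lambda\mid Q_{o^{(j)}}(\lambda)<0\}$.

*The program.* Consider finite programs of labeled instructions, acting on finitely many nonnegative integer counters and on a vector $o$, all initially zero. An instruction may do one of the following:

- increase a counter by one, or decrease a positive counter by one;
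- branch according to whether a counter is zero;
- reset $o$ to zero, or add $\pm3^{-c}$ to a coordinate of $o$, where $c$ is the value of the first counter;
- perform a *check*, which changes nothing.

Counter programs compute all recursive functions [9]. Hence there is a program which, for $j=1,2,\dots$, computes $o^{(j)}$, places in the first counter an integer $c$ with $3^c\ge|o^{(j)}|$, builds up $o=3^{-c}o^{(j)}$ from zero, and performs a check. It runs forever and keeps $|o|\le1$.

*Affine rules.* We describe a configuration by a vector $z$ consisting of:

- a first coordinate equal to $1$;
- a unit coordinate vector indicating the current label;
- the pair $(3^{-c},9^{-c})$ for each counter, $c$ being its value;
- the vector $o$;
- a *clock pair*, initially $(1/2,1/4)$;
- a *working pair* $\xi=(\xi_1,\xi_2)$, initially $(1,1)$.

Let $z_0$ be the initial configuration. A *rule* is a rational affine map defined on a box. On this box the first coordinate is $1$, the label is fixed, the counter pairs and the clock pair range over $[0,1]^2$, and $|o|\le1$. Every rule preserves the first coordinate and multiplies the two clock coordinates by $1/2$ and $1/4$. There are two types.

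A *waiting* rule is defined for $\xi\in[0,1/3]\times[0,1]$, and replaces $\xi$ by $(3\xi_1,9\xi_2)$. An *acting* rule is defined only for $\xi=(1,1)$, and replaces $\xi$ by a point of $[0,1]^2$.

Each instruction other than a branch becomes one acting rule that leaves $\xi$ unchanged. For a branch we introduce two new labels $q$ and $q'$. An acting rule copies the relevant counter pair into $\xi$ and passes to $q$. At both $q$ and $q'$ there is a waiting rule that passes to $q'$. At $q$ an acting rule passes to the instruction for a zero counter, and at $q'$ an acting rule passes to the instruction for a nonzero counter. These last two rules leave $\xi=(1,1)$.

Each label has at most one rule of each type. Starting from $z_0$, the rules generate a unique infinite orbit $z_0^*,z_1^*,\dots$, which follows the program. On this orbit $\xi$ always has the form $(3^{-c},9^{-c})$ with $c\ge0$ an integer.

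*The matrices.* Take the product of the box of each rule with

$$\{(\omega,\psi)\in\mathbf R\times\mathbf R^r\mid0\le\omega\le r+2,\ |\psi|\le r+2\}.$$

The scheme has one column for each rule and each vertex $(z,\omega,\psi)$ of its enlarged box. The column of $P$ is $z$, and the column of $R$ is the image of $z$ under the rule. The column of $G_\lambda$ is zero unless the rule is a check, in which case it is

$$\bigl(\omega+\lambda\cdot\psi-o_0,\ \ \psi-(\omega-o_2)\lambda+o_1\bigr).\tag{7}$$

Let $\eta$ and $\zeta$ be the clock rows of $P$. The clock rows of $R$ are $\eta/2$ and $\zeta/4$, so (6) holds.

The expression (7) is linear in $(o,\omega,\psi)$. It vanishes exactly when

$$\omega=\frac{Q_o(\lambda)}{1+\lambda\cdot\lambda},\qquad \psi=\frac{o_1\cdot\lambda+o_0-o_2}{1+\lambda\cdot\lambda}\,\lambda-o_1.$$

For $|o|\le1$ these values satisfy $|\omega|,|\psi|\le r+2$. Thus (7) can be made to vanish within the enlarged box if and only if $Q_o(\lambda)\ge0$.

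Now write each $(z_k^*,\omega,\psi)$ as a convex combination of the vertices for the applicable rule, using the above $\omega,\psi$ at checks and zero otherwise. The weights form a path for as long as $Q_o(\lambda)\ge0$ at every check. The first $N$ steps contain at most $N$ checks. This proves (b) and the "if" part of (a).

*Exclusion of mixtures.* Let $(w_k)$ be any infinite $\lambda$-path, and put $z_k:=Pw_k$. We claim that $z_k=z_k^*$, and that $w_k$ is carried by the one rule applicable to $z_k^*$.

Suppose $z_k=z_k^*$ for some $k$, with working pair $(3^{-c},9^{-c})$. For $0\le j\le c$, put

$$\theta_j:=3^{j-c},\qquad L_j(z):=\xi_2-2\theta_j\xi_1+\theta_j^2,\qquad l_j:=L_j(z_{k+j}).$$

Then $l_0=0$. Let $\epsilon_j$ be the total weight that $w_{k+j}$ gives to acting rules.

Let $j<c$, and consider a column $z$ of $P$ and the corresponding column $\hat z$ of $R$. For a waiting rule, $L_{j+1}(\hat z)=9L_j(z)$. For an acting rule, $L_{j+1}(\hat z)\le2$, whereas $9L_j(z)=9(1-\theta_j)^2\ge4$. Averaging with the weights $w_{k+j}$ gives

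$$l_{j+1}\le9l_j-2\epsilon_j.$$

Also, $L_c$ vanishes on the box of an acting rule, and is at least $1/3$ on that of a waiting rule. Therefore

$$0\le\tfrac13(1-\epsilon_c)\le l_c\le-2\sum_{j<c}9^{c-1-j}\epsilon_j.$$

It follows that $\epsilon_j=0$ for $j<c$ and $\epsilon_c=1$. So each of these $c+1$ steps uses only the type of rule that the orbit uses.

If $z_{k+j}=z^*_{k+j}$, its label is a unit coordinate vector, so $w_{k+j}$ uses only that label. Label and type determine the rule, and since the rule is affine, $z_{k+j+1}=z^*_{k+j+1}$. We arrive at $z_{k+c+1}=z^*_{k+c+1}$, and the claim follows by repeating the argument.

At the $j$th check, the equation $G_\lambda w_k=0$ now says that (7) vanishes for a positive multiple $o$ of $o^{(j)}$ and some $\omega\ge0$. Hence $\lambda\notin D_j$ for every $j$. ∎

## 4. Compression into the unit interval

We now force a multiplier to perform the steps of a timed scheme at the instants

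$$t_k:=1-2^{-k},\qquad\text{so that }t_{k+1}-t_k=h_k.$$

The equations cannot refer to these instants, since their coefficients are constant. We must also prevent a multiplier from moving part of its mass early and part of it late.

To do this we let two copies of one device pass mass back and forth. Each copy records two moments of the time that remains before its mass is due to leave. Mass that leaves early by a time $\theta$ creates a deficit of order $\theta^2$ in the second moment. Only incoming mass can repair the deficit, and that mass must first undergo two integrations in the other copy. The proof shows that too little of it can arrive in time.

The unknowns are finite nonnegative measures supported in $[0,1]$. There are four scalar unknowns $\sigma,\pi,\phi,\chi$. For each $i\in\{0,1\}$ there are two further scalar unknowns $\tau_i,s_i$, and seven with values in $\mathbf R^d$: an inflow $\mu_i$, three contents $a_i,b_i,c_i$, and three outflows $\alpha_i,\beta_i,\gamma_i$. With the abbreviations

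$$M_i:=\mathbf 1(a_i+b_i+c_i),\qquad\nu_i:=\mathbf 1(\alpha_i+\beta_i+\gamma_i),$$

the equations are

$$\phi'=\sigma-\pi,\qquad\chi'=\sigma-\phi,\tag{8}$$

$$a_i'=\mu_i-a_i-\alpha_i,\qquad b_i'=a_i-b_i-\beta_i,\qquad c_i'=b_i-\gamma_i,\tag{9}$$

$$\tau_i'=\eta\mu_i-M_i,\qquad s_i'=\zeta\mu_i-2\tau_i,\tag{10}$$

$$P\mu_0=R\gamma_1+z_0\sigma,\qquad P\mu_1=R\gamma_0,\qquad G_\lambda\mu_0=G_\lambda\mu_1=0.\tag{11}$$

Collect the unknowns in a vector $u$. Then (8)–(11) have the form (4), with one column of $A$ and $B$ for each scalar equation. The coefficients are rational, and $\lambda$ enters affinely and only in $B$. We have thus defined a family (3). Write $\rho(\lambda)$ for its value of $\rho$.

**Theorem 3.** *Let a timed scheme be given, and let $T_\lambda$ be defined by (8)–(11).*

(a) *$T_\lambda$ is onto if and only if there is no infinite $\lambda$-path.*

(b) *If there is a $\lambda$-path of finite length $N\ge1$, then $\rho(\lambda)\le C\,2^{-N^2}$, where $C$ is the largest $l_1$ norm of a column of $R$.*

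**Proof.** Define

$$E(\theta):=\int_0^\theta te^{-t}\,dt,\qquad\kappa_0:=1,\qquad\kappa_{k+1}:=E(h_k)\kappa_k.$$

Since $0<E(h_k)\le h_k^2/2=2^{-2k-3}$, we have $0<\kappa_N\le2^{-N^2}$.

*From a path to a multiplier.* Let $(w_k)$ be an infinite path. Take $\sigma=\delta_0$ and $\pi=\delta_1$, and let $\phi$ and $\chi$ have densities $1$ and $1-t$ on $[0,1]$. Then (8) holds. For $k\equiv i\pmod2$ and $t=t_k+\theta$ with $0\le\theta<h_k$, take the densities

$$\begin{gathered}a_i=\kappa_ke^{-\theta}w_k,\qquad b_i=\kappa_k\theta e^{-\theta}w_k,\qquad c_i=\kappa_kE(\theta)w_k,\\ \tau_i=\kappa_k(h_k-\theta),\qquad s_i=\kappa_k(h_k-\theta)^2,\end{gathered}\tag{12}$$

and let these five densities be zero elsewhere. For the same values of $k$, give $\mu_i$ the atom $\kappa_kw_k$ at $t_k$. Give $\alpha_i,\beta_i,\gamma_i$ atoms at $t_{k+1}$ equal to the left limits there of $a_i,b_i,c_i$. All the resulting measures are finite, because $\sum\kappa_k<\infty$.

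In (12) we have $M_i=\kappa_k$. Using (6), we see that the contribution of each $k$ satisfies (9) and (10). The atom of $\gamma_i$ at $t_{k+1}$ is $\kappa_{k+1}w_k$, so (11) reduces to (5). Thus $u$ is a multiplier, and $T_\lambda$ is not onto by Theorem 1(b).

For a path of finite length $N$, retain only the contributions with $k<N$. Every equation still holds, except that one of the first two in (11) has the residual $\kappa_NRw_{N-1}\delta_{t_N}$, up to sign. Consequently

$$\Bigl|\int f_\lambda(x)\cdot du\Bigr|\le C\kappa_N\|x\|\qquad(x\in X).$$

The total mass of $u$ is at least $1$. Hence $\|x\|\le1$ and $f_\lambda(x)\le-\epsilon\mathbf 1$ imply $\epsilon\le C\kappa_N$, which gives (b).

*The start of a multiplier.* It remains to extract an infinite path from an arbitrary multiplier $u$. Each unknown that is differentiated in (8)–(10) has a finite signed measure as its derivative, and so has a density of bounded variation. We use the right-continuous versions of these densities. They are nonnegative everywhere and vanish outside $[0,1)$. We refer to $a_i,b_i,c_i,\tau_i,s_i$ as the *state of copy $i$*. Summing (9), and taking first rows in (11), we obtain

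$$M_i'=\mathbf 1\mu_i-\nu_i,\qquad\mathbf 1\mu_0=\mathbf 1\gamma_1+\sigma,\qquad\mathbf 1\mu_1=\mathbf 1\gamma_0.\tag{13}$$

Let $\kappa$ be the total mass of $\sigma$. The second equation in (8) gives $\int_0^1\phi\,dt=\kappa$, and the first gives $\phi(t)\le\sigma([0,t])\le\kappa$. Hence $\sigma([0,t])=\kappa$ for almost all $t\in(0,1)$, so that $\sigma=\kappa\delta_0$.

Suppose $\kappa=0$. By (13), $(M_0+M_1)'\le0$, so all contents vanish. Then (9) gives $\beta_i=\gamma_i=0$ and $\alpha_i=\mu_i$, and (13) gives $\mu_i=0$. The remaining unknowns vanish by (8) and (10). This contradicts $u\ne0$. We may therefore normalize so that $\sigma=\delta_0$.

*A delay estimate.* Let $\{i,j\}=\{0,1\}$, and let $J\subset(0,\infty)$ be an interval with endpoints $t_-<t_+$. Suppose the contents of copy $j$ vanish at the beginning of $J$. By this we mean that their left limits at $t_-$ vanish if $t_-\in J$, and that their values at $t_-$ vanish otherwise. Dropping nonpositive terms in (9), and using $c_j\ge0$, we have for $t\in J$

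$$a_j(t)\le\mu_j\bigl(J\cap(-\infty,t]\bigr),\qquad b_j(t)\le\int_{t_-}^ta_j,\qquad\gamma_j(J)\le\int_{t_-}^{t_+}b_j.$$

By Fubini's theorem, $\gamma_j(J)\le\frac12\int_J(t_+-t)^2\,\mu_j(dt)$. Since $\sigma(J)=0$, (13) shows that on $J$ we have $\mathbf 1\mu_i=\mathbf 1\gamma_j$ and $\mathbf 1\mu_j=\mathbf 1\gamma_i\le\nu_i$. Thus

$$\mathbf 1\mu_i(J)\le\frac12\int_J(t_+-t)^2\,\nu_i(dt).\tag{14}$$

*The induction.* We construct $w_0,w_1,\dots$ so that the following statements hold for each $k$, where $i\equiv k\pmod 2$ and $j=1-i$:

(i) $w_0,\dots,w_k$ is a $\lambda$-path, and $\mu_i(\{t_k\})=\kappa_kw_k$.

(ii) The state of copy $i$ has left limit zero at $t_k$.

(iii) The state of copy $j$ has value zero at $t_k$.

For $k=0$, statement (ii) is clear. The last equation in (9) gives $c_l(0)=-\gamma_l(\{0\})$ for $l=0,1$, so neither $\gamma_l$ has an atom at $0$. By (11), $w_0:=\mu_0(\{0\})$ satisfies (i). By (13), $\mu_1(\{0\})=0$. Hence no component of the state of copy $1$ can jump upward at $0$, and (iii) follows.

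Assume (i)–(iii) for some $k$. We first show that no mass leaves copy $i$ before $t_{k+1}$. Put

$$\begin{aligned}V(t)&:=s_i(t)-2(t_{k+1}-t)\tau_i(t)+(t_{k+1}-t)^2M_i(t),\\ \Lambda(t)&:=\zeta-2(t_{k+1}-t)\eta+(t_{k+1}-t)^2\mathbf 1.\end{aligned}$$

When we differentiate $V$ by means of (10) and (13), the terms in $\tau_i$ and $M_i$ cancel, leaving

$$V'=\Lambda(t)\mu_i-(t_{k+1}-t)^2\nu_i.\tag{15}$$

By (ii), $V(t_k-)=0$. By (i) and (6), the atom of $\mu_i$ at $t_k$ contributes

$$\kappa_k\Lambda(t_k)w_k=\kappa_k(h_k^2-2h_k^2+h_k^2)=0$$

to (15). On $J:=(t_k,t_{k+1})$ we have $\Lambda(t)\le\frac54\mathbf 1$, and (iii) allows us to apply (14) to this interval. Put

$$I:=\int_{[t_k,t_{k+1})}(t_{k+1}-t)^2\,\nu_i(dt).$$

Integrating (15) over $[t_k,t_{k+1})$ gives

$$0\le s_i(t_{k+1}-)=V(t_{k+1}-)\le\tfrac54\,\mathbf 1\mu_i(J)-I\le-\tfrac38\,I.$$

Hence $I=0$, and $\nu_i$ vanishes on $[t_k,t_{k+1})$. By (14) and (13), both $\mu_i$ and $\mu_j$ vanish on $J$. Thus $M_j$ cannot increase on $J$, and by (iii) and (10) the state of copy $j$ stays zero there. Solving (9) and (10), we find that the state of copy $i$ on $[t_k,t_{k+1})$ is given by (12). In particular,

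$$\tau_i(t_{k+1}-)=s_i(t_{k+1}-)=0,\qquad c_i(t_{k+1}-)=\kappa_{k+1}w_k.\tag{16}$$

Next we show that no mass stays in copy $i$ past $t_{k+1}$. The state of copy $j$ has left limit zero at $t_{k+1}$, so (14) applies to $J_\epsilon:=[t_{k+1},t_{k+1}+\epsilon]$. It gives $\mathbf 1\mu_i(J_\epsilon)=O(\epsilon^2)$ as $\epsilon\downarrow0$. In particular $\mu_i$ has no atom at $t_{k+1}$. Moreover, by (10) and (16),

$$0\le\tau_i(t_{k+1}+\epsilon)=\eta\mu_i(J_\epsilon)-\int_{J_\epsilon}M_i\,dt.$$

Divide by $\epsilon$ and use right continuity to obtain $M_i(t_{k+1})=0$. Since $\tau_i$ and $s_i$ have no jump at $t_{k+1}$, the whole state of copy $i$ has value zero there.

We have established (ii) and (iii) for $k+1$, with the roles of the copies exchanged. Finally, the jump of $c_i$ at $t_{k+1}$ shows that $\gamma_i(\{t_{k+1}\})=\kappa_{k+1}w_k$. Define

$$w_{k+1}:=\mu_j(\{t_{k+1}\})/\kappa_{k+1}\ge0.$$

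Taking atoms at $t_{k+1}$ in (11), we get $Pw_{k+1}=Rw_k$ and $G_\lambda w_{k+1}=0$. This is (i) for $k+1$.

Every multiplier therefore yields an infinite $\lambda$-path, and (a) follows from Theorem 1(b). ∎

## 5. Perturbation sets and the norm of the inverse

We can now answer the questions of §1.

**Theorem 4.** *Let $X$, $Y$ and $K$ be as in (2). For a set $U\subset\mathbf R^r$, the following are equivalent.*

(a) *$U$ is effectively open.*

(b) *There are $m$, $n$ and rational $m\times n$ matrices $A,B_0,\dots,B_r$ such that $U=\{\lambda\mid T_\lambda\text{ is onto}\}$.*

*Moreover, if $U$ is the union of a computable sequence of balls $D_j$, the matrices can be chosen so that, for every $N\ge1$,*

$$\|T_\lambda^{-1}\|\ge2^{N^2}\qquad\text{whenever }\lambda\in U\setminus(D_1\cup\dots\cup D_N).\tag{17}$$

**Proof.** Assume (a). Apply Theorem 3 to the scheme of Theorem 2, and divide all the matrices by the rational number $C\ge1$. This gives (b), and Theorem 1(a) gives (17).

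Assume (b). From the definition of $\rho$, the function $\rho(\lambda)$ is Lipschitzian with constant $L:=|B_1|+\dots+|B_r|$. Enumerate all triples consisting of a rational point $\lambda$, a rational $\epsilon>0$ and an integer $N\ge1$. If

$$\rho_N(\lambda)-\Bigl|B_0+\sum_l\lambda_lB_l\Bigr|\big/N>L\epsilon,$$

output the ball with center $\lambda$ and radius $\epsilon$. Otherwise output an empty ball. The test requires only a rational linear program. By Theorem 1(c), the union of these balls is $\{\lambda\mid\rho(\lambda)>0\}=U$. ∎

**Corollary 1.** *There are fixed integer matrices $A,B_0,B_1$ with the following properties.*

(a) *No algorithm decides, given a positive integer $k$, whether*

$$Ax'(t)+(B_0+kB_1)x(t)<0\qquad(0\le t\le1)$$

*has a continuously differentiable solution.*

(b) *No computable function $g$ from the positive integers to themselves satisfies $\|T_k^{-1}\|\le g(k)$ for all $k$ for which $T_k$ is onto.*

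**Proof.** Let $H$ be a recursively enumerable, nonrecursive set of positive integers. Apply Theorem 4 to $\bigcup_{k\in H}(k-\frac12,k+\frac12)$, and clear denominators. Part (a) follows from Theorem 1(a). If $g$ were as in (b), then $\rho(k)$ would be at least $1/g(k)$ for $k\in H$, and zero otherwise. Theorem 1(c) would then decide membership in $H$. ∎

For the class (2), this answers the computational question of [12]. The reciprocal of (1) can be found to any prescribed absolute accuracy by linear programming. But consider any algorithm that returns a rational number within a factor $2$ of (1) whenever $T$ is onto. Its running time on those instances is not bounded by any computable function of the length of the data. Such a bound would limit the size of its output, contrary to Corollary 1(b).

**Corollary 2.** *For each of the following properties there is a rational family (3), with $r=1$, that has it.*

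(a) *$T_\lambda$ is onto exactly when $|\lambda|<\lambda_*$, where $\lambda_*>0$ is not a computable real number.*

(b) *$T_\lambda$ is onto exactly when $\lambda\ne0$, and $\|T_\lambda^{-1}\|\ge g(k)$ whenever $0<|\lambda|\le1/k$. Here $g$ is any prescribed computable function from the positive integers to themselves.*

**Proof.** For (a), take $\lambda_*:=\sum_{k\in H}4^{-k}$, with $H$ as above. Approximations to $\lambda_*$ with known errors would determine $H$, so $\lambda_*$ is not computable. An enumeration of $H$ gives rational partial sums increasing to $\lambda_*$, so $(-\lambda_*,\lambda_*)$ is effectively open.

For (b), list for $k=1,2,\dots$ the two intervals $\pm(1/k,\,k+1)$, followed by $g(k)$ empty balls. A point with $|\lambda|\le1/k$ lies in none of the first $g(k)$ balls of this list, and (17) applies. ∎

Lewis [8] showed that Robinson's radius $1/\|T^{-1}\|$ is exact when all bounded linear perturbations are allowed. For a surjective rational system (2), that radius is a computable number by Theorem 1. Corollary 2(a) shows that the exact radius in one prescribed rational direction need not be.

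Exact comparison remains impossible when (1) is known to be small. Adjoin a component $x_{n+1}$, and replace $f(x)$ by $f(x)+x_{n+1}\mathbf 1$. This changes $\rho$ into $1+\rho$. The new process is always onto, and its inverse has norm $1/(1+\rho)\le1$. By Corollary 1, it is undecidable whether that norm equals $1$.

The same corollary applies to optimal control. Consider the problem of maximizing $\epsilon$ subject to

$$x'=v,\qquad|x|\le1,\qquad|v|\le1,\qquad Av+Bx+\epsilon\mathbf 1\le0\qquad\text{a.e. on }[0,1],$$

with measurable controls $v$ and free endpoints. The proof of Theorem 1(c) shows that its value is $\rho$. Thus it is undecidable whether a time-invariant linear control problem with integer data, polyhedral constraints, bounded states and controls, and horizon $1$ has a positive value.

The exact length of the interval was needed only to deduce from (8) that $\sigma$ is concentrated at $0$. One scalar initial condition can do this instead. Delete (8) and the unknowns $\pi,\phi,\chi$. Adjoin to $x$ a component $x_*$ restricted by $x_*(0)=0$, and add $x_*$ to the inequality whose multiplier is $\sigma$. The new dual condition says precisely that $\sigma$ is a multiple of $\delta_0$, and the rest of the proof of Theorem 3 is unchanged. With this initial condition, one family has the prescribed set $U$ on every interval $[0,l]$ with $l\ge1$.

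We end with earlier work. The complexity of estimating (1) in finite dimension is studied by Freund and Vera [6]. For separated continuous linear programs, a special class of linear control problems on a bounded interval, Pullan [11] obtained optimal solutions with finitely many pieces under suitable assumptions on the data. Weiss [13] gave a finite simplex method for such programs with linear data, under a nondegeneracy assumption. For a single trajectory of a linear differential equation with algebraic data, the existence of a zero in a bounded interval is decidable if Schanuel's conjecture holds [4].

On the negative side, undecidability has long been known for nonlinear differential equations [1]. For linear systems in discrete time, with an unbounded horizon, Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [5] proved reachability undecidable when the control set is a finite union of affine subspaces. They also showed it to be at least as hard as the positivity problem for recurrence sequences when that set is a polytope. Termination of linear constraint loops from all initial states has recently been proved decidable over the reals [14] and undecidable over the integers [15]. We know of no earlier undecidability theorem for linear differential inequalities with constant coefficients on a bounded interval.

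Several ingredients of the proof come from elsewhere. Replacing a union of polytopes by its convex hull is the basic device of disjunctive programming [3]. Monniaux [10] placed the configurations of a computation on a parabola so that convex combinations could not imitate them. Section 3 builds on these two ideas, and we claim no priority for that discrete simulation. Switching times that accumulate in finite time go back to Fuller [7], and Asarin and Maler [2] used such accumulation to compute with discontinuous, piecewise constant vector fields. The contribution of §4 is to force this behavior by means of linear equations with constant coefficients and nonnegativity alone.
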